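# Boosting by Equivariance in Hidden-Direction Tasks: A Sample Complexity Equivalence between Weak Learning, Testing, and Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-index models, multi-index models, non-Gaussian component analysis and continuous LWE all hide a few directions in Gaussian data. One may try to detect these directions, to predict slightly better than chance, or to find them. Known comparisons of the three goals are confined to restricted classes of algorithms, use special algebraic structure, or lose a polynomial factor in the number of samples. We give a black-box reduction that loses only a factor $d^\delta$ in dimension $d$, for any fixed $\delta>0$. Suppose the hidden coordinates have Gaussian conditional moments below order $r$, and let $m\le d^{r/2-\delta}$. Under mild regularity conditions, any $m$-sample learner with edge $d^{-r/4+\delta}$, and any $m$-sample tester with advantage $\sqrt m\,d^{-r/4+\delta}$, yields an algorithm that finds a hidden direction from $md^\delta$ samples. The exponent of the edge is optimal for even $r$. Consequently, in every regular single-index model of generative exponent at least two, the three goals have the same polynomial-time sample exponent. We also obtain search-to-decision reductions for continuous LWE and its homogeneous version with a uniformly random secret direction. The proof extends the equivariant boosting argument of Lahoti et al. (2024) from the output of an algorithm to its higher derivatives.

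## 1 Introduction

Many models in learning theory are Gaussian except along a few unknown directions. In a single-index model the label depends on one projection of the input. In non-Gaussian component analysis (NGCA) one projection has a non-Gaussian law (Blanchard et al., 2006). Continuous LWE (CLWE) is a periodic single-index model with applications in cryptography (Bruna et al., 2021). Finding the direction accurately lets one predict and test. We ask the converse: *can an efficient algorithm test, or predict a little, with polynomially fewer samples than any efficient algorithm needs to find the direction?*

Previous works address this question for restricted algorithms. Diakonikolas et al. (2017) proved statistical query lower bounds for NGCA. For a single-index model of generative exponent $r$, Damian et al. (2024) proved lower bounds of order $d^{r/2}$ for statistical query and low-degree algorithms, and gave a matching estimator. These results do not exclude an algorithm outside those classes that tests or predicts with far fewer samples and yet is of no use for recovery. Gupte et al. (2022) connect CLWE with discrete secrets to LWE, where search-to-decision reductions are available, but their argument needs labels that are linear modulo one. Classical boosting (Schapire, 1990) does not apply, because it calls the weak learner on reweighted, non-Gaussian inputs.

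Lahoti et al. (2024) used a different kind of boosting inside a lower bound for fully connected networks. If an estimator is orthogonally equivariant, its error perpendicular to the signal points in a uniformly random direction. Averaging about $\gamma^{-2}$ independent runs therefore turns alignment $\gamma$ into constant alignment, with no change of distribution. In their application $\gamma$ is a constant. For our question $\gamma$ is inverse polynomial: the hybrid argument of Yao (1982) extracts only an edge of order $1/m$ from an $m$-sample tester. The averaging then costs a polynomial factor, in a problem where the whole issue is the exponent.

We reduce this cost to $d^\delta$. Theorem 6.1 converts weak learners into recovery algorithms, and Theorem 7.1 does the same for testers. The given algorithm is arbitrary, and its hypothesis need not have a parametric form. The recovery algorithm works on the same distribution, at the same noise level and in the same dimension. We know of no earlier reduction for general single-index models or NGCA that preserves the sample exponent.

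Our approach replaces independent runs by many overlapping subsamples of one slightly larger data set. This does not average the noise away, but it damps the part of the noise that involves $j$ samples by a factor $d^{-\Omega(\delta j)}$. We then insert a constant number of synthetic samples and measure the algorithm's joint response to them. At some order, this response must dominate its own noise. Equivariance makes it a function of constantly many projections of the hidden directions, and we decode those projections one at a time.

## 2 Other Related Works

Equivariance as a tool for sample complexity bounds is developed in Li et al. (2021). Search-to-decision reductions for random local functions appear in Applebaum (2012), Bogdanov et al. (2025) and Tan & Vasudevan (2025), with polynomial losses in the number of samples. Sample-preserving reductions for noisy linear equations are given by Micciancio & Mol (2011) and Bogdanov et al. (2026). All of these concern discrete secrets. Diakonikolas et al. (2024) learn multi-index models from membership queries. Our decoder also makes queries, but it has to simulate them from random samples.

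Hirahara & Shimizu (2024) proved that many forms of the planted clique conjecture are equivalent. Nagda & Raghavendra (2025) amplify a planted clique distinguisher by subtracting its low-degree part and applying a noise operator, and we borrow that idea. Their subtraction takes place under the null law and produces another distinguisher. Ours takes place under the planted law, where only the rotation-invariant part can be subtracted. The part that remains is what reveals the secret.

## 3 Notation

**Vector and Matrix Notation:** The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the Frobenius norm of a matrix. The standard basis is $e_1,\dots,e_d$. A *frame* is a matrix $W\in\mathbb R^{d\times s}$ with $W^\top W=I_s$.

**Group Notation:** A *rotation* is any $U\in\mathcal O(d)$. It acts on a sample $u=(x,y)$ by $Uu=(Ux,y)$. A function of several samples is *invariant* if rotating all of them by the same $U$ leaves it unchanged. Uniform rotations and frames follow Haar measure.

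**Asymptotic Notation:** The parameters $s,r,K,\delta$ are fixed, and $d$ is large. Constants $C$ may depend on the fixed parameters. We write $\mathrm{poly}$ for $d^{O(1)}$, and $\mathrm{negl}$ for a quantity smaller than every inverse polynomial. Algorithms use real arithmetic and can sample Gaussians.

## 4 Our Setting

### 4.1 Hidden Subspace Distribution

Let $\pi$ be a law of $(z,y)\in\mathbb R^s\times\mathbb R$, which may depend on $d$. For a frame $W$, the planted law $P_W$ draws $(z,y)\sim\pi$ and an independent $\xi\sim\mathcal N(0,I_d)$, and returns
$$x=Wz+(I-WW^\top)\xi\quad\text{with label }y.$$
The null law $Q$ returns $x\sim\mathcal N(0,I_d)$ and an independent label with the same marginal. We call the model *regular* if it satisfies the following.

1. **Tails.** $\mathbb E\exp(\|z\|^2/K)\le K$. We enlarge $K$ so that this also holds for standard Gaussian $z$.
2. **Continuity.** $\mathrm{TV}(P_W,P_{W'})\le d^K\|W-W'\|^{1/K}$.
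3. **Sampling.** One can sample $y$, and $z$ given $y$, in polynomial time.

Our reduction makes polynomially many sampler calls, so samplers with arbitrarily small inverse-polynomial error also suffice.

The model has *order $r$* if, for each monomial $z^\alpha$ of degree less than $r$, the function $\mathbb E[z^\alpha\mid y]$ is negligibly close in $L^2$ to the corresponding standard Gaussian moment. Every model has order 1.

Multi-index models have Gaussian $z$, and single-index models also have $s=1$. For a fixed single-index model, the largest order is its *generative exponent*. NGCA has a constant label. Continuity holds in each of these cases:

- $y$ is a polynomially Lipschitz function of Gaussian $z$, plus inverse-polynomial Gaussian noise;
- $s=1$, $z$ is Gaussian, and $y$ is a step function of $z$ with polynomially many steps;
- there is no label, and $z$ contains an independent inverse-polynomial Gaussian summand.

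### 4.2 Learners, Testers, and Recovery

**Learner:** Given $m$ samples from $P_W$, a learner assigns a score in $[-1,1]$ to one further pair $(x,y)$. Its *edge* is the expected score of a pair from $P_W$ minus that of a pair from $Q$, averaged over uniform $W$. For balanced labels in $\{\pm1\}$, a classifier $h$ of expected accuracy $(1+\gamma)/2$ gives the score $yh(x)$, which has edge $\gamma$.

**Tester:** A tester accepts or rejects $m$ samples. Its *advantage* is its acceptance probability under $P_W^{\otimes m}$, averaged over uniform $W$, minus that under $Q^{\otimes m}$.

**Recovery:** An algorithm *recovers to accuracy $a$* if, for every $W$, with probability $1-o(1)$ it returns a unit vector $q$ with $\|(I-WW^\top)q\|\le a$. For $s=1$ this determines the hidden direction up to sign and error $O(a)$. For $s>1$ one cannot ask for more in general, since the model may ignore all but one direction.

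## 5 Mathematical Background

### 5.1 Poisson Samples

We write $\eta\sim\mathrm{Poi}(nP)$ for a collection of i.i.d. samples from $P$ whose size is Poisson with mean $n$. The effect of adding a sample $u$ to the input of a function $F$ is
$$D_uF(\eta)=F(\eta+u)-F(\eta).$$
The *thinning* $\eta_\rho$ keeps each sample independently with probability $\rho$.

Let $P_W^t=tP_W+(1-t)Q$. We can simulate it from $P_W$ by replacing $x$ with a fresh Gaussian with probability $1-t$. It is itself a hidden subspace distribution, and we write $\pi^t$ for its law of $(z,y)$.

**Definition 1 (Estimable function).** A function is *estimable* if it has an unbiased randomized estimator whose magnitude and running time are polynomial in $d$ and the input size. A call to the given learner or tester counts as one step.

### 5.2 Equivariance and Local Tests

Rotating the entire input by a uniform rotation makes any learner or tester invariant. It then has its average edge or advantage at every $W$.

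Suppose we feed such an algorithm a few synthetic samples along with the real ones. The law of its output is unchanged by rotations of $W$ that fix the synthetic samples. It can therefore depend on $W$ only through a few projections. This motivates the following definition.

**Definition 2 (Local test).** A randomized test on samples from $P_W$ is *$(J,R)$-local* if:

1. its acceptance probability is a function $\mathrm{acc}(A)$ of the matrix $A$ formed by the first $J$ rows of $\sqrt d\,W$;
2. some $A,A'$ of norm at most $R$ satisfy $\mathrm{acc}(A)-\mathrm{acc}(A')\ge 3/4$.

We will obtain $J=O(1)$ and $R=O(\sqrt{\log d})$. Projections of this size can be arranged by trying polynomially many random rotations.

## 6 Weak Learning vs Recovery Results

We state the boosting result and outline its proof.

**Theorem 6.1 (Sketched).** *In a regular model of order $r$, a learner with $m\le d^{r/2-\delta}$ samples and edge $d^{-r/4+\delta}$ yields recovery to accuracy $a$ from $md^\delta/a^2$ samples, with polynomial overhead in time.*

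*Proof outline.* The *kernel of order $j$* is the expected value of $D_{u_1}\cdots D_{u_j}$ applied to the learner's score. We first subtract from the score a computable invariant statistic, chosen so that the low-order kernels average to zero over $W$. The moment condition shows that this changes the edge by at most $d^{-r/4+o(1)}$. The kernel of order zero is therefore still non-negligible.

Next, we estimate the kernels by averaging over thinnings of a data set that is $d^{\delta/2}$ times larger. The error at one order is governed by the kernels of higher order. Their normalized sizes are bounded, so they cannot keep growing by a polynomial factor. At some constant order the kernel dominates its error. It has mean zero over $W$, so it takes well-separated values, and thresholding it gives a local test.

Finally, rotated copies of the local test, all run on the same batches of data, read off a hidden direction coordinate by coordinate. This involves polynomially many guesses and so gives a list of candidates. By equivariance, two independent lists can agree only near the hidden subspace. The formal statement and proof are in Appendix E.

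**Remark 1 (The edge exponent is optimal).** Take a fixed single-index model with balanced labels in $\{\pm1\}$ and even generative exponent $r$. Then $\mathbb E[yz^l]=0$ for $l<r$ and $\mathbb E[yz^r]\ne0$. Hence
$$\big|\mathbb E\,ye^{i\|x\|^2/\sqrt d}\big|=(1+4/d)^{-(d-1)/4}\,\big|\mathbb E\,ye^{iz^2/\sqrt d}\big|=\Theta(d^{-r/4}).$$
A suitable phase shift of $\cos(\|x\|^2/\sqrt d)$ thus predicts with edge $\Theta(d^{-r/4})$ from no samples at all.

## 7 Testing vs Recovery Results

The same machinery applies to testers.

**Theorem 7.1 (Sketched).** *In a regular model of order $r$, a tester with $m$ samples and advantage $\sqrt m\,d^{-r/4+\delta}$ yields recovery to accuracy $a$ from $md^\delta/a^2$ samples, with polynomial overhead in time.*

*Proof outline.* Interpolate from $Q$ to $P_W$, and ignore logarithmic factors. If the advantage is $\varepsilon$, then at some point of the interpolation the effect of one added sample is a score with edge about $\varepsilon/m$. Its normalized kernels have size about $m^{-1/2}$. Relative to its size, the edge is therefore about $\varepsilon/\sqrt m$, and the preceding argument applies. The formal statement and proof are in Appendix E.

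The *sample exponent* of a goal is the infimum of all $c$ for which a polynomial-time algorithm achieves it with $d^c$ samples, for all large $d$.

**Corollary 7.2.** *Fix a regular single-index model of generative exponent $r\ge2$, and fix $\delta_0\in(0,r/4)$. The following goals have the same sample exponent:*

1. *testing with advantage $1/3$;*
2. *learning with edge $d^{-r/4+\delta_0}$;*
3. *recovery to accuracy $o(1)$.*

*Proof.* Damian et al. (2024) show that, for a fixed model with $r\ge2$ and any $\delta>0$, a polynomial-time estimator recovers to accuracy $o(1)$ from $d^{r/2+\delta}$ samples. So the third exponent is at most $r/2$. If either of the other two is below $r/2$, Theorems 6.1 and 7.1 with $a=1/\log d$ show that the third is no larger than it.

Conversely, fix a bounded piecewise-linear Lipschitz function $F(z,y)$ whose mean under $\pi$ exceeds its mean under $\pi^0$. Given the recovered $q$, average $F(\pm\langle q,x\rangle,y)$ over $\lceil\log d\rceil$ fresh samples. Under $Q$ both averages approach the null mean, while under $P_W$ one approaches the planted mean. This gives a test. The sign with the larger average gives a score of constant edge. ∎

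For binary labels, recovery also gives classification error within any fixed constant of the Bayes error, by applying a step-function approximation of the Bayes rule to $\pm\langle q,x\rangle$. In this sense the weak learner has been boosted to a strong one.

In CLWE, $z$ is standard Gaussian and $y=\Gamma z+\mathcal N(0,\beta^2)\bmod 1$. Homogeneous CLWE is the NGCA model obtained by conditioning on $y=0$.

**Corollary 7.3.** *Let $\log d\le\Gamma\le\mathrm{poly}$ and $1/\mathrm{poly}\le\beta\le1$. For CLWE and for homogeneous CLWE, a polynomial-time tester with $m\le\mathrm{poly}$ samples and inverse-polynomial advantage yields polynomial-time recovery, to any accuracy $a\ge1/\mathrm{poly}$, from $md^\delta/a^2$ samples with the same $d,\Gamma,\beta$.*

*Proof.* By Poisson summation, the density of $z$ given $y$ is proportional to
$$e^{-z^2/2}\sum_{k\in\mathbb Z}e^{-2\pi^2\beta^2k^2}e^{2\pi ik(\Gamma z-y)}.$$
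When integrated against a fixed monomial, or against $e^{z^2/4}$, the terms with $k\ne0$ contribute $e^{-\Omega(\Gamma^2)}$, which is negligible. Thus the tail condition holds, the CLWE label is negligibly close to uniform, and both models have order $r$ for every fixed $r$.

The conditional law of $z$ is an explicit mixture of Gaussians of variance $\beta^2/(\beta^2+\Gamma^2)$. This gives the sampling condition, and continuity follows as in Section 4.1. Apply Theorem 7.1 with $r$ large enough. ∎

## 8 Conclusion and Future Work

In regular hidden-direction tasks, an algorithm that predicts or tests below the moment threshold can be made to find a hidden direction at the same sample exponent. Hardness of recovery therefore implies hardness of testing and of improper weak learning. The reductions are black-box, so they also apply to algorithms that take superpolynomial time.

Three limitations remain. The exponent of the running time grows as $\delta$ decreases, and we do not know whether a polylogarithmic sample overhead is possible in polynomial time. The continuity condition excludes noiseless regression. For $s>1$ we find one direction, and it would be useful to iterate the reduction until it finds every direction that a given learner uses.

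## Appendix A: Restated Facts

**Theorem A.1 (Last & Penrose, 2017, Chapters 4 and 18).** *Let $\eta\sim\mathrm{Poi}(nP)$. The expected sum of a bounded function $h$ over ordered $l$-tuples of distinct members of $\eta$ is $n^l\int h\,dP^{\otimes l}$. For square-integrable $F$,*
$$\mathbb EF(\eta)^2=\sum_{j\ge0}\frac{n^j}{j!}\int\big(\mathbb E\,D_{u_1}\cdots D_{u_j}F(\eta)\big)^2\,dP^{\otimes j}.\tag{1}$$

**Corollary A.2.** *Let $\Pi\sim\mathrm{Poi}((n/\rho)P)$ and $\bar F(\Pi)=\mathbb E[F(\Pi_\rho)\mid\Pi]$. Then $\mathbb E\bar F(\Pi)=\mathbb EF(\eta)$ and*
$$\operatorname{Var}\bar F(\Pi)=\sum_{i\ge1}\frac{(\rho n)^i}{i!}\int\big(\mathbb E\,D_{u_1}\cdots D_{u_i}F(\eta)\big)^2\,dP^{\otimes i}.$$

*Proof.* The thinning $\Pi_\rho$ has the law of $\eta$, and $D_u\bar F=\rho\,\overline{D_uF}$. Apply (1) to $\bar F$. ∎

**Theorem A.3 (Eaton, 1989, Chapter 7).** *For fixed $J,s$ and $d\ge J+s$, the block $B$ formed by the first $J$ rows of a uniform frame has density $c_d\det(I_s-B^\top B)^{(d-J-s-1)/2}$ on $\{B^\top B\prec I_s\}$.*

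Rescaling by $\sqrt d$ and using dominated convergence gives $c_d=(1+o(1))(d/2\pi)^{Js/2}$.

## Appendix B: Invariant Functions See Little Signal

For a tuple $\mathbf u$ of $J=O(1)$ samples, let $X\in\mathbb R^{J\times d}$ have their inputs as rows, and let $G=XX^\top$. Put
$$\omega=d^{-1/2}\log d,\qquad \tau=d^{-1/4}\log^2d.$$
Call $\mathbf u$, or $X$, *typical* if $\|G/d-I\|\le\omega$. If the samples are independent with laws of the form $P_W^t$, then $\mathbf u$ is typical and $\|XW\|\le\log d$, except with negligible probability. This follows from the tail condition and Bernstein's inequality for the Gaussian part.

If $XW=XW'$, then some rotation fixes the rows of $X$ and sends $W$ to $W'$. Hence a function of $(\mathbf u,W)$ that is invariant under joint rotation depends on $W$ only through $Z=XW$. For typical $X$ and $\|Z\|\le\log d$, a frame with $XW=Z$ is
$$W=X^\top G^{-1}Z+V(I-Z^\top G^{-1}Z)^{1/2},$$
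where $V$ is any frame orthogonal to the rows of $X$.

**Lemma B.1.** *Fix $Z\in\mathbb R^{J\times s}$ with rows $z_l$. Let $W$ be uniform and $x_l=Wz_l+(I-WW^\top)\xi_l$, with independent standard Gaussians $\xi_l$. Then $X$ has a density $\Lambda_X(Z)$ with respect to the standard Gaussian law. Uniformly over typical $X$:*

1. *$\Lambda_X(Z)=1+o(1)$ when $\|Z\|\le\log d$.*
2. *For each fixed $N\ge1$ there is a polynomial $T_X$ of degree less than $N$, with coefficients $O(1)$, such that for all $Z$,*
$$|\Lambda_X(Z)-T_X(Z)|\le C(\sqrt\omega\,\|Z\|)^Ne^{C\omega\|Z\|^2}.$$

*Proof.* The law in question is that of a standard Gaussian $X$ conditioned on $XW=Z$. Unconditionally, $XW$ is standard Gaussian. Given $X$, it has the law of $G^{1/2}B$, with $B$ as in Theorem A.3. Bayes' rule gives
$$\Lambda_X(Z)=c_d'\det(G/d)^{-s/2}\,e^{\operatorname{tr}(Z^\top Z)/2}\det(I-Z^\top G^{-1}Z)^{(d-J-s-1)/2}$$
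when $Z^\top G^{-1}Z\prec I$, and zero otherwise, where $c_d'\to1$. The identity extends from almost every $Z$ to every $Z$ by continuity, because $\det(G)^{-s/2}$ is integrable.

For typical $X$ we have $(d-J-s-1)G^{-1}=I+O(\omega)$. Expand the logarithm of the last determinant. On the complex ball $\|Z\|\le\omega^{-1/2}$, the formula is holomorphic and equals
$$(1+o(1))\exp\big(O(\omega\|Z\|^2+\|Z\|^4/d)\big).$$
This proves part 1, and shows that $\Lambda_X$ is bounded on that ball.

By Cauchy's estimate, the homogeneous Taylor term of degree $l$ is at most $C(\sqrt\omega\|Z\|)^l$. Let $T_X$ be the sum of the terms with $l<N$. Summing the tail proves part 2 when $\sqrt\omega\|Z\|\le1/2$. For larger real $Z$, we have $|T_X(Z)|\le C(\sqrt\omega\|Z\|)^N$, and the inequality $\log\det(I-H)\le-\operatorname{tr}H$ gives $\Lambda_X(Z)\le Ce^{C\omega\|Z\|^2}$. Part 2 follows in this case too. ∎

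**Lemma B.2.** *Fix $J\ge0$ and $i\ge1$. Let $\psi$ be a bounded invariant function of $J+i$ samples that vanishes on atypical tuples. Fix the labels of $\mathbf u$ and a matrix $Z$ with $\|Z\|\le\log d$. For almost every typical $X$, and every $W$ with $XW=Z$,*
$$\Big|\int\psi(\mathbf u,\mathbf v)\,(P_W-Q)^{\otimes i}(d\mathbf v)\Big|\le C\tau^{ri}\Big(\int\psi(\mathbf u,\mathbf v)^2\,Q^{\otimes i}(d\mathbf v)\Big)^{1/2}.$$

*Proof.* The integral on the left depends on $W$ only through $Z$, so call it $H(X)$. Let $X'$ and $y_1',\dots,y_i'$ be the inputs and labels of $\mathbf v$. For bounded $\chi$, compute $\mathbb E[\chi(X)H(X)]$ under the law of Lemma B.1 in two ways: by the lemma with $J$ rows, and by the lemma with $J+i$ rows. Comparing the results gives, for almost every $X$,
$$\Lambda_X(Z)H(X)=\int\psi(\mathbf u,\mathbf v)\,\Psi\;Q^{\otimes i}(d\mathbf v),$$
where
$$\Psi=\int\Lambda_{(X;X')}(Z;Z')\prod_{l=1}^i\big(\pi(dz_l'\mid y_l')-\mathcal N(0,I_s)(dz_l')\big).$$
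Semicolons denote stacking of rows, and $\Lambda_X(Z)=1$ if $J=0$. Only typical $(X;X')$ contribute, so we may apply Lemma B.1 with $N=ri$.

Each monomial of the Taylor polynomial has degree less than $r$ in at least one of the $i$ rows of $Z'$. The integral over that row is negligible in $L^2(y_l')$, by the order condition. The integrals over the other rows are bounded in $L^2$, and the labels are independent. So the polynomial contributes at most a function of the labels with negligible $L^2$ norm.

The Taylor remainder is at most $C\tau^{ri}\prod_l\exp(\|z_l'\|^2/2K)$. By Jensen's inequality and the tail condition, it contributes at most a function of the labels with $L^2$ norm $C\tau^{ri}$. The claim follows from the Cauchy–Schwarz inequality and $\Lambda_X(Z)\ge1/2$. ∎

## Appendix C: From an Edge to a Local Test

Fix $t\in[0,1]$, $t_0\in(0,1)$ and $n\ge1$. For an invariant function $\phi(u_0;\eta)$ and a tuple $\mathbf u=(u_0,\dots,u_j)$, define the kernel
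$$\phi_j^W(\mathbf u)=\mathbb E\,D_{u_1}\cdots D_{u_j}\phi(u_0;\eta),\qquad\eta\sim\mathrm{Poi}(nP_W^t).$$
We also write it as $\phi_j(\mathbf u,Z)$ with $Z=XW$. Let $\|\phi_j\|$ be its norm in $L^2\big(P_W^{t_0}\otimes(P_W^t)^{\otimes j}\big)$, and let
$$\mathrm{edge}(\phi)=\int\phi_0^W\,d(P_W-Q).$$
Neither quantity depends on $W$.

**Proposition C.1.** *Let $n\le d^{r/2-\delta/2}$, and let $\sigma$, $t_0$ and $1-t_0$ be at least $1/\mathrm{poly}$. Let $\phi$ be invariant and estimable, with $|\phi|\le1$. Suppose that*
$$n^j\|\phi_j\|^2\le(j+1)!\,\sigma^2\ \text{ for all }j\ge0,\qquad\mathrm{edge}(\phi)\ge\sigma d^{-r/4+\delta/2}.$$
*Then, without data, one can construct in polynomial time a list of polynomial-time tests, each using at most $2nd^{\delta/2}$ samples. With probability $1-o(1)$, one of them is $(O(1),O(\sqrt{\log d}))$-local.*

*Proof.* Put $\rho=d^{-\delta/2}$. Choose a constant $C_0$ with $\min(t_0,1-t_0)\,\sigma d^{-r/4}\ge d^{-C_0}$. Then choose a constant integer $L$ with $\rho^{L/2}\le d^{-2C_0}$. Later constants may depend on $L$.

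**1. A reference law.** Given $\mathbf u$, draw $z_0\sim\pi^{t_0}(\cdot\mid y_0)$ and $z_l\sim\pi^t(\cdot\mid y_l)$ for $1\le l\le j$, independently. Stack them into $Z$, and replace $Z$ by $0$ if $\|Z\|>\log d$. Call the resulting law $\kappa_{\mathbf u}$. Define
$$[h]^2=\mathbb E_{\mathbf u\sim Q^{\otimes(j+1)}}\Big[\mathbf 1_{\rm typ}(\mathbf u)\int h(\mathbf u,Z)^2\,\kappa_{\mathbf u}(dZ)\Big].$$
Part 1 of Lemma B.1 shows that every polynomially bounded invariant $h$ satisfies
$$\tfrac12[h]^2-\mathrm{negl}\le\|h\|^2\le2[h]^2+\mathrm{negl}.\tag{2}$$

**2. Subtracting the invariant part.** For $j=L,L-1,\dots,0$, define
$$\psi_j(\mathbf u)=\mathbf 1_{\rm typ}(\mathbf u)\int\Big[\phi_j(\mathbf u,Z)-\sum_{i=1}^{L-j}\frac{(nt)^i}{i!}\int\psi_{j+i}(\mathbf u,\cdot)\,d(P_W-Q)^{\otimes i}\Big]\kappa_{\mathbf u}(dZ),\tag{3}$$
where $W$ is any frame with $XW=Z$. By downward induction, $\psi_j$ is invariant, symmetric in $u_1,\dots,u_j$, and bounded by $Cn^{L-j}$. It is also estimable: draw $Z$, construct $W$, and simulate the samples needed in (3). The recursion has constant depth.

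Set
$$p(u_0;\eta)=\sum_{j=0}^L\frac1{j!}\sum_{l=0}^j\binom jl(-n)^{j-l}\sum_{(u_1,\dots,u_l)}\int\psi_j(u_0,u_1,\dots,u_l,\cdot)\,dQ^{\otimes(j-l)},$$
where the innermost sum runs over ordered tuples of distinct members of $\eta$. Applying $D_u$ to the $j$-th summand gives the summand of index $j-1$ for the function $\psi_j(u_0,u,\cdot)$. Theorem A.1 and the identity $nP_W^t-nQ=nt(P_W-Q)$ therefore give
$$p_j^W(\mathbf u)=\sum_{i=0}^{L-j}\frac{(nt)^i}{i!}\int\psi_{j+i}(\mathbf u,\cdot)\,d(P_W-Q)^{\otimes i}.\tag{4}$$

Let $g=\phi-p$. This function is invariant and estimable, and $g_j=\phi_j$ for $j>L$. By (3) and (4),
$$\int g_j(\mathbf u,Z)\,\kappa_{\mathbf u}(dZ)=0\qquad\text{for typical }\mathbf u\text{ and }j\le L.\tag{5}$$

**3. The edge survives.** Let $b_j=n^{j/2}\|\psi_j\|_{L^2(Q^{\otimes(j+1)})}$. Apply (2) and Lemma B.2 to (3) to get
$$b_j\le C\sigma+C\sum_{i=1}^{L-j}(\sqrt n\,\tau^r)^i\,b_{j+i}.$$
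Since $\sqrt n\,\tau^r\le1$, downward induction gives $b_j\le C\sigma$. By (4) and Lemma B.2 with $J=0$,
$$|\mathrm{edge}(p)|\le C\sum_{i=0}^Ln^i\tau^{r(i+1)}n^{-i/2}b_i\le C\sigma\tau^r.$$
Hence $\mathrm{edge}(g)\ge\sigma d^{-r/4}$ for large $d$. Since $P_W+Q\le P_W^{t_0}/\min(t_0,1-t_0)$, we conclude that $\|g_0\|\ge d^{-C_0}$.

**4. Choosing the order.** Let $V_j=n^j\|g_j\|^2/j!$. Then $V_0\ge\rho^{L/2}$, and (1) applied to $\phi$ gives $V_j\le1$ for $j>L$. So the maximum of $\rho^{j/2}V_j$ over all $j\ge0$ is attained at some $j\le L$. Fix this $j$. It satisfies $\|g_j\|\ge1/\mathrm{poly}$, and $V_{j+i}\le\rho^{-i/2}V_j$ for all $i\ge1$.

For $\Pi\sim\mathrm{Poi}((n/\rho)P_W^t)$, consider the statistic
$$S_{\mathbf u}(\Pi)=\mathbb E\big[D_{u_1}\cdots D_{u_j}g(u_0;\Pi_\rho)\mid\Pi\big].$$
Its mean is $g_j(\mathbf u,Z)$. Its variance $v(\mathbf u,Z)$ is polynomially bounded. By Corollary A.2,
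$$\|\sqrt v\|^2=\sum_{i\ge1}\frac{(\rho n)^i}{i!}\|g_{j+i}\|^2\le\|g_j\|^2\sum_{i\ge1}\binom{j+i}{i}\rho^{i/2}\le C\sqrt\rho\,\|g_j\|^2.\tag{6}$$

**5. Finding two separated values.** Draw $\mathbf u\sim Q^{\otimes(j+1)}$ and then $Z,Z'\sim\kappa_{\mathbf u}$ independently. For typical $\mathbf u$, put
$$\Delta=g_j(\mathbf u,Z)-g_j(\mathbf u,Z'),\qquad Y=\Delta^2-400\big(v(\mathbf u,Z)+v(\mathbf u,Z')\big).$$
Put $Y=0$ otherwise. By (5), (2) and (6),
$$\mathbb EY=2[g_j]^2-800[\sqrt v]^2\ge\tfrac12\|g_j\|^2.$$
Also $Y\le\mathrm{poly}$. So for some constant $C_1$, we have $Y\ge d^{-C_1}$ with probability at least $2d^{-C_1}$.

By the tail condition, there is $R_0=O(\sqrt{\log d})$ such that $\|Z\|,\|Z'\|\le R_0$ except with probability $d^{-C_1}$. Thus, with probability at least $d^{-C_1}$, the tuple $\mathbf u$ is *good*: it is typical, and some $Z,Z'$ of norm at most $R_0$ give $Y\ge d^{-C_1}$.

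**6. The test.** Given $\mathbf u$ and a threshold, proceed as follows.

- Apply to the data a uniform rotation that fixes the rows of $X$.
- Form $\Pi$ from the data, rejecting if its Poisson size exceeds $2n/\rho$. This has negligible probability.
- Average polynomially many unbiased estimates of $S_{\mathbf u}(\Pi)$, independent given $\Pi$, and compare the average with the threshold.

The first step makes the acceptance probability a function of $XW$.

Suppose $\mathbf u$ is good. With enough estimates, the average has variance at most $\Delta^2/200$ at both $Z$ and $Z'$. If the threshold lies within $|\Delta|/6$ of the midpoint of the two means, Chebyshev's inequality bounds each error probability by $9/200+\mathrm{negl}$. The two acceptance probabilities then differ by more than $3/4$.

Change coordinates so that the orthonormal rows of $G^{-1/2}X$ become $e_1,\dots,e_{j+1}$. The matrix in Definition 2 is then $A=\sqrt d\,G^{-1/2}Z$, so the test is $(j+1,2R_0)$-local.

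The list ranges over all $j\le L$, over $d^{C_1+1}$ independent draws of $\mathbf u$, and over a polynomial-size grid of thresholds. Such a grid suffices because the means are polynomially bounded and $|\Delta|\ge d^{-C_1/2}$. ∎

## Appendix D: From a Local Test to Recovery

**Proposition D.1.** *Suppose a list of polynomially many polynomial-time tests on $M\le\mathrm{poly}$ samples contains a $(J,R)$-local test, with $J=O(1)$ and $R=O(\sqrt{\log d})$. For $1/\mathrm{poly}\le a\le1$, one can recover to accuracy $a$ in polynomial time from $O(Ma^{-2}\log^2d)$ samples.*

*Proof.* We may enlarge $R$ to a sufficiently large multiple of $\sqrt{\log d}$. Put
$$\alpha=\frac{a}{1200\,J(s+1)R}.$$
For $\|A\|\le\sqrt d/2$, the frame $\big(A/\sqrt d;\,(I-A^\top A/d)^{1/2};\,0\big)$ is a Lipschitz function of $A$. By the continuity condition, there is an inverse polynomial $h\le a/d^2$ such that changing $A$ by at most $dh$ in this region changes $\mathrm{acc}(A)$ by at most $\alpha$.

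Every net below is an $h$-net in constant dimension, so it has polynomial size. We describe the algorithm for correct guesses. It actually tries all of them, on the same data.

**1. Reduction to one row.** Guess the local test. Move $A$ and $A'$ to a net, which leaves a gap of at least $1/2$, and change one into the other a row at a time. After reordering rows, we obtain vectors $a_1,\dots,a_{J-1},c_0,c_1\in\mathbb R^s$ of norm at most $R$ such that
$$b(c):=\mathrm{acc}(a_1;\dots;a_{J-1};c)\quad\text{satisfies}\quad|b(c_1)-b(c_0)|\ge\frac1{2J}.\tag{7}$$
Guess the ordering and $a_1,\dots,a_{J-1}$. By simulation on a net, compute a function $\tilde b$ that, with probability $1-o(1)$, is within $2\alpha$ of $b$ on the ball of radius $4R$.

**2. Arranging the first rows.** Let $A^\star=(a_1;\dots;a_{J-1};\,6R\,I_s;\,0)$, which has $J+s$ rows. Call a rotation $O$ *good* if:

- the first $J+s$ rows of $\sqrt d\,OW$ form a matrix within $h$ of $A^\star$;
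- every remaining row $\zeta_i$ has norm at most $R$.

For uniform $O$, the first event has probability at least $1/\mathrm{poly}$, by Theorem A.3 and $\|A^\star\|=O(\sqrt{\log d})$. Given the first rows, the rest of $OW$ is a uniform frame times a contraction. So the second event has conditional probability at least $1/2$.

Hence polynomially many independent uniform rotations include a good one with probability $1-o(1)$. Rotate the data by such an $O$.

**3. Querying the other rows.** For $i>J+s$, $\|c\|\le3R$ and $\lambda\in[0,1/2]$, define the unit vector
$$w=\sum_{l=1}^s\frac{c^{(l)}}{6R}\,e_{J-1+l}+\lambda e_i+\Big(1-\frac{\|c\|^2}{36R^2}-\lambda^2\Big)^{1/2}e_{J+s},$$
where $c^{(l)}$ are the coordinates of $c$. Then $\sqrt d\,(OW)^\top w$ is within $h$ of $c+\lambda\zeta_i$. Rotate the data so that $e_1,\dots,e_{J-1},w$ become $e_1,\dots,e_J$, and run the test. Its acceptance probability is within $\alpha$ of $b(c+\lambda\zeta_i)$.

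Do this for every $i$ and every $(c,\lambda)$ in a net, using the same $C\alpha^{-2}\log d$ independent batches of $M$ samples each time. The queries do not depend on the data. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every empirical acceptance rate $\hat b_i(c,\lambda)$ is within $2\alpha$ of $b(c+\lambda\zeta_i)$.

Choose $\hat\zeta_i$ in a net of the ball of radius $R$ so that
$$|\hat b_i(c,\lambda)-\tilde b(c+\lambda\hat\zeta_i)|\le5\alpha$$
for all queried $(c,\lambda)$. The net point nearest to $\zeta_i$ qualifies. Any such choice satisfies
$$|b(c+\lambda\zeta_i)-b(c+\lambda\hat\zeta_i)|\le11\alpha\qquad\text{for all }\|c\|\le3R,\ \lambda\in[0,1/2].\tag{8}$$

**4. One direction is determined.** Let $\mathcal E$ be the set of $\zeta\in\mathbb R^s$ with $\|\zeta\|\le2R$ such that
$$|b(c+\lambda\zeta)-b(c)|\le11\alpha\qquad\text{for all }\|c\|\le2R,\ |\lambda|\le1/2.$$
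This set is compact and symmetric. By (8), it contains every $\hat\zeta_i-\zeta_i$. We claim that some unit vector $\theta$, depending only on $b$, satisfies $|\langle\theta,\zeta\rangle|\le a/10$ on $\mathcal E$.

Suppose not. Then the convex hull of $\mathcal E$ contains the ball of radius $a/10$. By Carathéodory's theorem,
$$c_1-c_0=\sum_{l=1}^{s+1}\mu_l\zeta^{(l)},\qquad\zeta^{(l)}\in\mathcal E,\quad\mu_l\ge0,\quad\sum_l\mu_l\le20R/a.$$
Walk from $c_0$ to $c_1$ in $N=\lceil40R/a\rceil$ rounds, each made of the $s+1$ steps $(\mu_l/N)\zeta^{(l)}$. Every round starts on the segment $[c_0,c_1]$ and has total length at most $R$. So the walk stays in the ball of radius $2R$, and each step changes $b$ by at most $11\alpha$. Thus
$$|b(c_1)-b(c_0)|\le11\alpha(s+1)N<\frac1{2J},$$
which contradicts (7). This proves the claim.

Let $\hat W$ have first rows $A^\star/\sqrt d$ and remaining rows $\hat\zeta_i/\sqrt d$. Then $\|(\hat W-OW)\theta\|\le a/10+h$. For each $\theta'$ in a net of the unit sphere, output the normalization of $O^\top\hat W\theta'$ as a candidate. One candidate is within $2a/5$ of $W\theta$. A guess for which some step cannot be completed outputs nothing.

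**5. Selecting a candidate.** Run steps 2–4 twice, with the same guesses from step 1 and with independent data and rotations. With probability $1-o(1)$, both lists contain a vector within $2a/5$ of the same $W\theta$. Let $(q,q')$ be the closest pair with one vector from each list, so that $\|q-q'\|\le4a/5$. Return $q$.

Here we use the observation of Lahoti et al. (2024). Each candidate is computed from uniformly rotated data and then rotated back. Its law is therefore invariant under rotations that fix $W$, so its component perpendicular to the hidden subspace has a uniformly random direction. The two lists are independent given step 1. By a union bound, with probability $1-o(1)$ the perpendicular components of every pair make an angle with cosine at most $1/2$. In particular,
$$\|q-q'\|^2\ge\|q_\perp\|^2+\|q'_\perp\|^2-\|q_\perp\|\,\|q'_\perp\|\ge\tfrac34\|q_\perp\|^2.$$
Hence $\|q_\perp\|\le a$. The number of samples is $O(M\alpha^{-2}\log d)=O(Ma^{-2}\log^2d)$. ∎

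## Appendix E: Proofs of the Main Results

In both theorems the model is regular and has order $r$, the constant $\delta>0$ is fixed, $m\ge1$, and $1/\mathrm{poly}\le a\le1$. Set $n=2m\lceil\log^2d\rceil$, so that a Poisson sample of mean $n$ has fewer than $m$ members with negligible probability.

**Theorem 6.1 (Formal).** *Suppose a learner uses $m\le d^{r/2-\delta}$ samples and has edge at least $d^{-r/4+\delta}$. For large $d$, an algorithm that runs in polynomial time and makes polynomially many calls to the learner recovers to accuracy $a$ from at most $md^\delta/a^2$ samples.*

*Proof.* Rotate $u_0$ and $\eta$ by a common uniform rotation, train the learner on $m$ randomly chosen members of $\eta$, and score $u_0$. Let $\phi(u_0;\eta)$ be the expected score, with $\phi=0$ if $\eta$ has fewer than $m$ members. Then $\phi$ is invariant, estimable and bounded by 1.

Take $t=1$, $t_0=1/2$ and $\sigma=1$. By (1), $n^j\|\phi_j\|^2\le j!$. The edge of $\phi$ is at least $d^{-r/4+\delta}-\mathrm{negl}$, and $n\le d^{r/2-\delta/2}$. Propositions C.1 and D.1 give recovery from $O(nd^{\delta/2}a^{-2}\log^2d)\le md^\delta/a^2$ samples. ∎

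**Theorem 7.1 (Formal).** *Suppose a tester uses $m$ samples and has advantage at least $\varepsilon=\sqrt m\,d^{-r/4+\delta}$. For large $d$, an algorithm that runs in polynomial time and makes polynomially many calls to the tester recovers to accuracy $a$ from at most $md^\delta/a^2$ samples.*

*Proof.* Since $\varepsilon\le1$, we have $m\le d^{r/2-2\delta}$, so $n\le d^{r/2-\delta/2}$. Let $f(\eta)$ be the tester's acceptance probability on $m$ randomly chosen members of $\eta$ after a uniform rotation. Set $f=0$ if there are too few members.

Let $F(t)=\mathbb Ef(\eta)$ for $\eta\sim\mathrm{Poi}(nP_W^t)$. Then $F(1)-F(0)\ge\varepsilon/2$. Differentiating the series
$$F(t)=e^{-n}\sum_{l\ge0}\frac{n^l}{l!}\int f\,d(P_W^t)^{\otimes l}$$
gives
$$F'(t)=n\int\mathbb E\,D_uf(\eta)\,(P_W-Q)(du),\qquad|F''(t)|\le8n^2.$$
Let $N=\lceil64n^2/\varepsilon\rceil$. By the mean value theorem and the bound on $F''$, some $t\in\{1/N,\dots,(N-1)/N\}$ has $F'(t)\ge\varepsilon/4$.

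For this $t$, take $t_0=t$, $\sigma=n^{-1/2}$ and $\phi(u_0;\eta)=D_{u_0}f(\eta)$. The function $\phi$ is invariant, estimable and bounded by 1. Its kernel of order $j$ is the kernel of $f$ of order $j+1$, so (1) gives $n^j\|\phi_j\|^2\le(j+1)!\,\sigma^2$. For large $d$,
$$\mathrm{edge}(\phi)=\frac{F'(t)}n\ge\frac{\varepsilon}{4n}\ge\sigma d^{-r/4+\delta/2}.$$
Thus Proposition C.1 applies at this $t$. Run its construction at all $N-1$ grid values, and pass the union of the lists to Proposition D.1. The sample count is the same as in the preceding proof. ∎
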